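# Redundancy and the Optimal Regret of Sequential Bayesian Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that guides a user to one of $M$ items by yes-or-no questions can shorten later searches by learning from earlier ones. Wen et al. (2013) proposed Algorithm SBS\* for this task. They bounded its regret over $n$ searches by $O(N^*\sqrt{n\ln n}/\pi^*_{\min})$ plus a burn-in term, where $N^*$ is the optimal expected search length and $\pi^*_{\min}$ is the probability of the rarest item. We prove that the same algorithm, with the uniform prior and any question pool, has regret
$$O\big(\sqrt{R\rho^*Mn}+RM\ln(e+n/M)\big).$$
Here $\rho^*$ is the excess of $N^*$ over the entropy of the preferences, and $R$ is the largest such excess that the pool permits. We show that no learner can improve the leading term by more than a constant factor. We also give a horizon-free bound that is linear in $M$ and nearly linear in $R$, addressing a question left open by Wen et al.

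## 1. Introduction

Large catalogs are often browsed through a series of simple choices, such as genre or period. Every choice costs the user some effort, and the best order in which to offer them depends on the user's tastes. A system has to learn these tastes while it serves the user. Its *regret* is the number of extra questions it asks because it did not know them from the start.

Wen et al. (2013) formalized this problem. Their Algorithm SBS\* keeps a Dirichlet posterior over the preferences and searches with a decision tree that is optimal for the posterior mean. Their main guarantee, Theorem 1, has leading term $12N^*\sqrt{n\ln n}/\pi^*_{\min}$. It gives only a linear bound during the first $36/(\pi^*_{\min})^2\ge 36M^2$ episodes. A single rare item can therefore make it arbitrarily weak.

We show that the cost of learning is controlled by *redundancy*, the number of questions needed beyond the entropy. Our contributions are the following. First, we prove the bound in the abstract, which holds from the first episode and does not involve $\pi^*_{\min}$ (Theorem 1). Second, we prove bounds that do not grow with the horizon (Theorem 2). Third, we prove a matching lower bound in $R$, $\rho^*$, $M$ and $n$ jointly (Theorem 3). Finally, we show that for every fixed pool, the worst-case coefficient of $\sqrt n$ attained by SBS\* is within a factor of 6 of the best possible (Theorem 4).

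Section 2 fixes notation and Section 3 reviews earlier work. Section 4 bounds the cost of searching with inaccurate preferences. Section 5 derives the regret bounds, Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Problem Setup and Notation

The items are $\mathcal I=\{1,\dots,M\}$, with $M\ge2$. The pool $\mathcal Q$ is a set of questions $q:\mathcal I\to\{0,1\}$ that separates every two items. A policy is a decision tree $T$ that asks questions until one item remains. It asks $N_T(i)$ questions when the target is $i$.

A question that does not split the remaining items can be deleted, so we consider only trees without such questions. There are finitely many of them. Each has depth at most $D=\min\{|\mathcal Q|,M-1\}$ and satisfies $\sum_i2^{-N_T(i)}=1$.

We write $\log$ for the binary logarithm and $c$ for absolute constants that may change from line to line. For $w\in\mathbb R_+^M$ with total mass $|w|$, let
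$$L(w)=\min_T\langle w,N_T\rangle,\qquad H(w)=\sum_iw(i)\log\frac{|w|}{w(i)}.$$
The *excess cost* of $T$ under a distribution $\pi$ is $\Delta_\pi(T)=\langle\pi,N_T\rangle-L(\pi)$.

**Definition 1.** *The **redundancy** of $w$ is $\rho(w)=L(w)-H(w)$. The redundancy of the pool is $R=\max_\pi\rho(\pi)$, where $\pi$ ranges over distributions on $\mathcal I$.*

The function $\rho$ is continuous, nonnegative and homogeneous of degree one. Point masses show that $R\ge1$, and clearly $R\le\min_T\max_iN_T(i)\le D$.

In episodes $t=0,1,\dots$, targets are drawn independently from an unknown distribution $\pi^*$. We write $N^*=L(\pi^*)$ and $\rho^*=\rho(\pi^*)$. Let $n_t(i)$ count the occurrences of item $i$ before episode $t$. Given a prior $\mathrm{Dir}(\alpha)$ with positive entries and $\alpha_0=\sum_i\alpha(i)$, **Algorithm SBS\*** uses any tree $T_t$ that is optimal for
$$\pi_t^*(i)=\frac{n_t(i)+\alpha(i)}{t+\alpha_0}.$$

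For a learner that uses trees $T_t$, the *$C$-scaled regret* over $n$ episodes is
$$\mathbf{Reg}(n,C)=\sum_{t=0}^{n-1}\big(\mathbb E\langle\pi^*,N_{T_t}\rangle-CN^*\big).$$
Its *regret* is $\mathbf{Reg}(n)=\mathbf{Reg}(n,1)$. We write $\mathbf{Reg}^*$ when the learner is SBS\*. Our $n$ equals $\tau+1$ in the notation of Wen et al.

## 3. Related Work

The closest result is Theorem 1 of Wen et al. (2013). General tools from online learning also apply, even to adversarial targets. Exponential weights over the at most $(4|\mathcal Q|)^M$ trees has regret with leading term $O(\sqrt{DN^*Mn\ln(4|\mathcal Q|)})$ (Cesa-Bianchi & Lugosi, 2006). The optimal algorithms for bounded proper losses give $O(D\sqrt{Mn})$ (Luo et al., 2024; Dewasurendra, 2026). Rahmanian et al. (2018) study online learning of Huffman trees, which corresponds to allowing all questions.

In the i.i.d. model, our result replaces $D$ by $R$ and $N^*$ by $\rho^*$ in these general bounds, and removes the logarithm from the leading term. The gain can be polynomial in $M$. Suppose that items are vectors in $\{1,\dots,m\}^r$ and questions are comparisons and equality tests on single coordinates. Then $R\le r$ (Dagan et al., 2017, Theorem 4.1), whereas $D\ge r(m-1)$.

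We take the notion of the redundancy of a pool from Dagan et al., who study known distributions. Our lower bound uses the following two facts. A *threshold question* asks whether $i\le j$, and a *singleton question* asks whether $i=j$.

**Lemma 1.** *(a) [Gilbert & Moore (1959)] The pool of all threshold questions has $R\le2$. (b) [Theorem 3.1 of Dagan et al. (2017)] The pool of all threshold and singleton questions has $R=1$.*

When all questions are allowed, SBS\* is essentially the coding scheme of Gilbert (1971), whose Bayesian optimality was shown by Cover (1972). With ideal, non-integer code lengths, the price of using a wrong distribution is the relative entropy (Cover & Thomas, 2006). Lemma 4 below is a counterpart of that fact for optimal trees over arbitrary pools.

Several standard ideas enter our proofs. Splitting redundancy over the nodes of a tree is classical and appears in Dagan et al. We also use the energy inequality for increasing processes (Garsia, 1973), the chi-square risk of the add-one estimator (Kamath et al., 2015), and Assouad's method (Tsybakov, 2009). Theorem 4 builds on the link between tied minimizers and Gaussian processes in Abernethy et al. (2009).

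## 4. Search with Inaccurate Preferences

An optimal tree can be very deep. Our key observation is that its depths nevertheless stay close, in mean square, to the ideal code lengths. The reason is that each of its subtrees is also optimal.

**Lemma 2.** *Let $T$ be optimal for a positive distribution $\nu$, and let $X(i)=N_T(i)+\log\nu(i)$. Then $\mathbb E_\nu X=\rho(\nu)$ and $\mathbb E_\nu X^2\le10R\rho(\nu)$.*

*Proof.* The first claim is the definition of $\rho$. For the second, draw $i\sim\nu$ and let $v_0,v_1,\dots$ be its path in $T$. We identify each node with its set of items. If $v_k$ is internal, let $s$ and $1-s$ be the conditional probabilities of its children, and put
$$Y_k=1+\log\frac{\nu(v_{k+1})}{\nu(v_k)},\qquad\delta_k=1-h(s)\ge0,$$
where $h$ is the binary entropy. Put $Y_k=\delta_k=0$ once a leaf is reached, and let $\mathbb E_k$ denote expectation given the first $k$ answers. Then $X=\sum_kY_k$ and $\mathbb E_kY_k=\delta_k$. In particular, $A=\sum_k\delta_k$ has mean $\rho(\nu)$.

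Let $\nu_v$ be $\nu$ conditioned on the node $v=v_k$. Then $\mathbb E_k\sum_{j\ge k}\delta_j=\mathbb E_k\sum_{j\ge k}Y_j$ equals the expected depth of the subtree at $v$, minus $H(\nu_v)$. That expected depth is at most $L(\nu_v)$. Otherwise we could improve $T$ by attaching at $v$ an optimal tree for $\nu_v$, restricted to the items of $v$. Hence $\mathbb E_k\sum_{j\ge k}\delta_j\le R$, and
$$\mathbb EA^2\le2\sum_k\mathbb E\Big[\delta_k\,\mathbb E_k\sum_{j\ge k}\delta_j\Big]\le2R\rho(\nu).$$

Next, the inequality $|\ln x|\le|x-1|/\sqrt x$ and Pinsker's inequality give
$$\mathbb E_k(Y_k-\delta_k)^2=s(1-s)\log^2\frac s{1-s}\le\frac{(2s-1)^2}{\ln^22}\le\frac{2\delta_k}{\ln2}.$$
The terms $Y_k-\delta_k$ are martingale differences, so $\mathbb E(X-A)^2\le2\rho(\nu)/\ln2$. The claim follows from the triangle inequality in $L^2$, because $R\ge1$ and $(\sqrt2+\sqrt{2/\ln2})^2<10$. □

The vector $X$ is also the gradient of $\rho$ wherever that gradient exists. So Lemma 2 makes $\sqrt\rho$ Lipschitz in the Hellinger distance $d(\pi,\nu)=\|\sqrt\pi-\sqrt\nu\|_2$.

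**Lemma 3.** *For all distributions $\pi$ and $\nu$,*
$$\big|\sqrt{\rho(\pi)}-\sqrt{\rho(\nu)}\big|\le\sqrt{10R}\;d(\pi,\nu).$$

*Proof.* By continuity, we may assume that both distributions are positive. Let $w_s=((1-s)\sqrt\pi+s\sqrt\nu)^2$ coordinatewise, and let $g(s)=\rho(w_s)$. The function $L(w_s)$ is a minimum of finitely many quadratics in $s$. So $[0,1]$ splits into finitely many intervals, on each of which one tree $T$ is optimal. Inside such an interval,
$$g'(s)=2\sum_i\big(\sqrt{\nu(i)}-\sqrt{\pi(i)}\big)\sqrt{w_s(i)}\,\Big(N_T(i)+\log\frac{w_s(i)}{|w_s|}\Big).$$
The Cauchy–Schwarz inequality, Lemma 2 and homogeneity give $|g'(s)|\le2d(\pi,\nu)\sqrt{10Rg(s)}$. Integrate the derivative of $\sqrt{g+\eta}$ over $[0,1]$ and let $\eta\downarrow0$. □

**Lemma 4.** *Let $T$ be optimal for a positive distribution $\nu$. Let $\pi$ be any distribution, and let $\chi^2=\sum_i(\pi(i)-\nu(i))^2/\nu(i)$. Then*
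$$\Delta_\pi(T)\le\min\Big\{10\sqrt{R\rho(\pi)}\,\chi+22R\chi^2,\ \ 11R\chi\Big\}.\tag{1}$$

*Proof.* With $X$ as in Lemma 2, we have the identity
$$\Delta_\pi(T)=\langle\pi-\nu,X\rangle+\big(\rho(\nu)-\rho(\pi)\big)+\sum_i\pi(i)\log\frac{\pi(i)}{\nu(i)}.$$
Put $b=\sqrt{10R}\,\chi$. The first term is at most $b\sqrt{\rho(\nu)}$, by the Cauchy–Schwarz inequality and Lemma 2. Since $d(\pi,\nu)\le\chi$, Lemma 3 bounds the second term by $b(\sqrt{\rho(\nu)}+\sqrt{\rho(\pi)})$. Jensen's inequality bounds the third by $\log(1+\chi^2)$. Therefore
$$\Delta_\pi(T)\le b\big(2\sqrt{\rho(\nu)}+\sqrt{\rho(\pi)}\big)+\frac{\min\{\chi,\chi^2\}}{\ln2}.$$
Substituting $\sqrt{\rho(\nu)}\le\sqrt{\rho(\pi)}+b$ gives the first bound. Substituting $\rho(\nu),\rho(\pi)\le R$ gives the second. □

## 5. Analysis

We apply Lemma 4 with $\pi=\pi^*$ and $\nu=\pi_t^*$, and write $\chi_t$ for the resulting value of $\chi$. The prior enters only through
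$$K=\frac{\max\{M,\alpha_0\}}{a},\qquad a=\min\{1,\min_i\alpha(i)\}.$$
For the uniform prior $\mathrm{Dir}(\mathbf 1)$ we have $K=M$. The following estimate is proved in the Appendix.

**Lemma 5.** *For every $\pi^*$ and every $t\ge0$, $(\mathbb E\chi_t^4)^{1/2}\le44K/(t+1)$. For the uniform prior, also $\mathbb E\chi_t^2\le M/(t+1)$.*

### 5.1. Analysis of Algorithm SBS\*

Let $\Delta_t=\Delta_{\pi^*}(T_t)$, so that $\mathbf{Reg}^*(n)=\sum_{t<n}\mathbb E\Delta_t$.

**Theorem 1.** *For every pool, every Dirichlet prior, every $\pi^*$ and every $n\ge1$,*
$$\mathbf{Reg}^*(n)\le c\Big(\sqrt{R\rho^*Kn}+RK\ln(e+n/K)\Big).$$
*For the uniform prior, also $\mathbf{Reg}^*(n)\le22R\sqrt{Mn}$.*

*Proof.* Write $s=t+1$. The second bound in (1) and Lemma 5 give $\mathbb E\Delta_t\le cR\sqrt{K/s}$. So the episodes with $s\le K$ contribute at most $cRK$. For the remaining episodes, the first bound in (1) gives
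$$\mathbb E\Delta_t\le c\sqrt{R\rho^*K/s}+cRK/s.$$
Summing over $K<s\le n$ proves the first claim. For the uniform prior, $\mathbb E\Delta_t\le11R\sqrt{M/s}$, and $\sum_{s\le n}s^{-1/2}\le2\sqrt n$. □

To compare with Wen et al., take the uniform prior. Since $R\le M\le1/\pi^*_{\min}$ and $\rho^*\le N^*$, our leading term is at most $c\sqrt{N^*n}/\pi^*_{\min}$. It is thus smaller than theirs by a factor $\Omega(\sqrt{N^*\ln n})$ on every instance, and the ratio is unbounded as $\pi^*_{\min}\to0$.

Wen et al. also outline a horizon-free bound that is cubic in $|\mathcal Q|$, and they ask for a more practical one. Let $\Delta_{\min}$ be the smallest positive value of $\Delta_{\pi^*}(T)$ over all trees. If there is no such value, the regret is zero.

**Theorem 2.** *For every $\varepsilon>0$,*
$$\sum_{t=0}^\infty\mathbb E\big[\Delta_t\mathbb 1\{\Delta_t\ge\varepsilon\}\big]\le cRK\Big(\frac{\rho^*}\varepsilon+\ln\Big(e+\frac R\varepsilon\Big)\Big).\tag{2}$$
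*Consequently, for every $n$,*
$$\mathbf{Reg}^*(n)\le cRK\Big(\frac{\rho^*}{\Delta_{\min}}+\ln\Big(e+\frac R{\Delta_{\min}}\Big)\Big),$$
$$\mathbf{Reg}^*(n,1+\varepsilon)\le cRK\Big(\frac1\varepsilon+\ln\Big(e+\frac R\varepsilon\Big)\Big).$$

*Proof.* As before, the episodes with $s=t+1\le K$ contribute at most $cRK$. For the others, put $U=10\sqrt{R\rho^*}\chi_t$ and $V=22R\chi_t^2$. By (1), $\Delta_t\le2\max\{U,V\}$. Hence
$$\Delta_t\mathbb 1\{\Delta_t\ge\varepsilon\}\le2U\mathbb 1\{2U\ge\varepsilon\}+2V\mathbb 1\{2V\ge\varepsilon\}\le\min\Big\{2U,\frac{16U^4}{\varepsilon^3}\Big\}+\min\Big\{2V,\frac{4V^2}\varepsilon\Big\}.$$
Let $\theta=R\rho^*K/\varepsilon^2$. By Lemma 5, the expectation of the right side is at most
$$c\,\varepsilon\min\Big\{\sqrt{\frac\theta s},\frac{\theta^2}{s^2}\Big\}+cRK\min\Big\{\frac1s,\frac{RK}{\varepsilon s^2}\Big\}.$$
Both minima are nonincreasing in $s$, so we may compare their sums over $s>K$ with integrals. The first sums to at most $3\theta$, and the second to at most $2+\max\{0,\ln(R/\varepsilon)\}$. This proves (2).

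The second claim is (2) with $\varepsilon=\Delta_{\min}$. For the third, note that $\Delta_t-\varepsilon N^*\le\Delta_t\mathbb 1\{\Delta_t\ge\varepsilon N^*\}$, and apply (2) using $N^*\ge\max\{1,\rho^*\}$. □

Since $R\le|\mathcal Q|$, these bounds replace the cubic factor by a nearly linear one. Some dependence on $\pi^*$, here through $\Delta_{\min}$, is unavoidable in a horizon-free bound on the unscaled regret, by Theorem 3.

### 5.2. Analysis of Efficient Algorithms

Computing an optimal tree is NP-hard in general. Our analysis extends to approximate planners, with $D$ and $N^*$ in place of the redundancies. A planner has *ratio $C\ge1$ at $\nu$* if it returns a tree with $\langle\nu,N_T\rangle\le CL(\nu)$.

**Proposition 1.** *Let $T_t$ be computed from $\pi_t^*$ by a planner that has ratio $C$ at every positive distribution. Then, for all $n$ and $\varepsilon>0$,*
$$\mathbf{Reg}(n,C)\le cC\big(\sqrt{DN^*Kn}+DK\ln(e+n/K)\big),$$
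$$\mathbf{Reg}(n,(1+\varepsilon)C)\le cCDK\big(1/\varepsilon+\ln(e+D/\varepsilon)\big).$$
*If the ratio holds only at distributions with all entries at least $\pi^*_{\min}/4>0$, both bounds hold after adding $D(\alpha_0+1+8M/\pi^*_{\min})$.*

*Proof.* Put $d_t=d(\pi^*,\pi_t^*)\le\min\{\chi_t,\sqrt2\}$. For any tree $T$, the triangle inequality in a weighted Euclidean norm gives
$$\big|\langle\pi^*,N_T\rangle^{1/2}-\langle\pi_t^*,N_T\rangle^{1/2}\big|\le\sqrt D\,d_t.$$
Applying this to $T_t$ and to an optimal tree for $\pi^*$ yields $\langle\pi^*,N_{T_t}\rangle\le C(\sqrt{N^*}+2\sqrt D\,d_t)^2$. So the positive part of $\langle\pi^*,N_{T_t}\rangle/C-N^*$ obeys (1) with $(R,\rho^*)$ replaced by $(D,N^*)$. The summations in Theorems 1 and 2 now apply unchanged.

For the last claim, charge $D$ to each episode in which $\min_i\pi_t^*(i)<\pi^*_{\min}/4$. For $t\ge\alpha_0$, this event requires $n_t(i)<t\pi^*(i)/2$ for some $i$. By the Chernoff bound it has probability at most $Me^{-t\pi^*_{\min}/8}$. These probabilities sum to at most $8M/\pi^*_{\min}$. □

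Zhuo & Nagarajan (2025) give a polynomial-time planner with $C=8(1+\ln M)$. The greedy planner in Algorithm SBS of Wen et al. has ratio $4\ln(1/\min_i\nu(i))$ at $\nu$ (Dasgupta, 2005). So SBS itself has bounded regret at every scale above $4\ln(4/\pi^*_{\min})$.

That scale exceeds the scale $1-\ln\pi^*_{\min}$ in Theorem 2 of Wen et al., so the two statements are incomparable. Their scale comes from a theorem of Golovin & Krause (2011) whose original proof has a gap (Nan & Saligrama, 2017), and we do not use it.

## 6. Lower Bounds

In this section, a learner may choose its trees in any way from the past targets and private randomness.

### 6.1. Optimality of the Rate

**Theorem 3.** *Let $M\ge12$, $1\le r\le M$ and $r2^{-M/3}\le\rho_0\le r$. There is a pool on $M$ items with $R\le r$ that has the following property. For every learner and every $n\ge Mr/\rho_0$, some positive $\pi^*$ with $\rho^*\le\rho_0$ gives*
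$$\mathbf{Reg}(n)\ge\frac1{2600}\sqrt{r\rho_0Mn}.$$

*Proof.* **The items.** If $r<7$, let $k=3$. Otherwise let $k$ be the largest even integer that is at most $\min\{r-1,M/2\}$, so that $k\ge6$. In both cases $k\ge r/3$ and $k-1\le2r$.

Let $G$ be a power of two with $M/4<Gk\le M/2$. Let $\lambda=2^{-j}$ be the largest power of two that is at most $\rho_0/(2r)$. Then $\lambda>\rho_0/(4r)\ge2^{-M/2}$, so $1\le j\le M-Gk$.

We build an ordered binary tree, the *skeleton*. Start with a tree whose leaves have depths $1,2,\dots,j,j$. Replace one deepest leaf by a complete binary tree with $G$ leaves. Each of these leaves has depth $\ell=j+\log G$ and holds a *group* of $k$ items. Split the other leaves until there are $M-Gk$ of them, and give each a single item. Number the items from left to right.

**The pool.** The pool contains all singleton questions and all thresholds between consecutive leaves of the skeleton. If $k=3$, it also contains the remaining thresholds, and $R=1$ by Lemma 1(b). If $k\ge6$, we can locate the leaf using Lemma 1(a) and finish with at most $k-1$ singleton questions. Thus $R\le k+1\le r$.

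**The preferences.** A single item at depth $m$ in the skeleton has probability $2^{-m}$. Put $\beta=\lambda/(Gk)$ and $\gamma=1/(6\sqrt{n\beta})$. The assumption on $n$ gives $n\beta\ge1/2$, so $\gamma<1/4$.

If $k$ is even, divide each group into pairs. If $k=3$, pair the two outer items of each group and give the middle item probability $\beta$. In each pair, an independent uniform sign makes one item *heavy*, with probability $\beta(1+\gamma)$, and the other *light*, with probability $\beta(1-\gamma)$.

For every choice of signs, each leaf of the skeleton at depth $m$ has mass $2^{-m}$. Following the skeleton therefore costs exactly the entropy of the leaf, which is at most $H(\pi^*)$. Hence $\rho^*\le(k-1)\lambda\le\rho_0$.

Flipping one sign changes the law of one target by a relative entropy of $2\beta\gamma\ln\frac{1+\gamma}{1-\gamma}\le8\beta\gamma^2$ nats. By Pinsker's inequality, for each $t<n$:

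(∗) Flipping at most two signs changes the law of $T_t$ by at most $\sqrt{8n\beta\gamma^2}<1/2$ in total variation.

We now show that, averaged over the signs, every episode has expected excess cost at least $\lambda\gamma k/36$.

**The case $k\ge6$.** Order the items of a group by their depths $m_1\le\dots\le m_k$ in $T_t$, breaking ties by index. Only singleton questions separate these items, and each such question sends its item to a leaf. Hence $m_{u+1}\ge m_u+1$ for all $u\le k-2$.

Call two items of a group an *inversion* if a light one precedes a heavy one. Permuting the items of a group preserves the pool, so every rearrangement of their depths is realized by a tree. Remove the inversions one at a time by swapping adjacent items. No swap increases the cost. Each saves at least $2\beta\gamma$, except possibly a swap of the last two positions. That swap occurs at most once, because it leaves a light item in last place. So a group with $I$ inversions yields a saving of at least $2\beta\gamma(I-1)$, and the savings of different groups add up.

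Fix two items of a group and condition on the signs that do not affect them. There are two sign patterns that make exactly one of them heavy. Each has probability at least $1/4$, and they differ in at most two signs. By (∗), the two items form an inversion with probability at least $\frac14(1-\frac12)=\frac18$. Therefore
$$\mathbb E\Delta_{\pi^*}(T_t)\ge2\beta\gamma G\Big(\frac{k(k-1)}{16}-1\Big)\ge\frac{\beta\gamma Gk^2}{24}=\frac{\lambda\gamma k}{24}.$$

**The case $k=3$.** For integers $x$, let $f_i(x)=\pi^*(i)x+\frac43\,2^{-x}$. Since $3\beta=2^{-\ell}$,
$$f_i(x+1)-f_i(x)=\pi^*(i)-\tfrac23\,2^{-x}=\pi^*(i)-\beta2^{\ell+1-x},$$
which increases with $x$. So for a single item, $f_i$ is minimized at its depth in the skeleton. For a heavy item it is minimized at $\ell+1$, and for a light or middle item at $\ell+2$.

One tree attains all these minima. It follows the skeleton and then splits off the heavy item of the group. Since $\sum_i2^{-N_T(i)}=1$ for every tree, we obtain
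$$\Delta_{\pi^*}(T)=\sum_i\big(f_i(N_T(i))-\min_xf_i(x)\big).$$
The first item of a group contributes at least $\beta\gamma$ if it is heavy and has depth at least $\ell+2$, or if it is light and has depth at most $\ell+1$. By (∗), this happens with probability at least $1/4$. Hence $\mathbb E\Delta_{\pi^*}(T_t)\ge G\beta\gamma/4=\lambda\gamma k/36$.

**Conclusion.** In both cases, some choice of signs gives regret at least
$$\frac{n\lambda\gamma k}{36}=\frac k{216}\sqrt{n\lambda Gk}\ge\frac r{648}\sqrt{\frac{n\rho_0M}{16r}}=\frac{\sqrt{r\rho_0Mn}}{2592}.\qquad□$$

For $x\ge0$ and $y\ge1$, we have $\ln(e+x)\le\ln(ey)+\sqrt{x/y}$. Apply this to Theorem 1 with $x=n/M$ and $y=r/\rho_0$. For parameters as in Theorem 3, the minimax regret over instances with $R\le r$ and $\rho^*\le\rho_0$ is then
$$\Theta\big(\sqrt{r\rho_0Mn}\big)\qquad\text{whenever}\qquad n\ge\frac{Mr}{\rho_0}\ln^2\frac{er}{\rho_0},$$
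and SBS\* with the uniform prior attains it. If only the pool is constrained, the rate is $\Theta(r\sqrt{Mn})$ for all $n\ge M$.

The first term of (2) is optimal too. The left side of (2) is at least $\mathbf{Reg}(n)-n\varepsilon$ for any learner. For $\varepsilon\le\rho_0/5200$, Theorem 3 with $n=\lceil r\rho_0M/(5200\varepsilon)^2\rceil$ makes this $\Omega(r\rho_0M/\varepsilon)$.

### 6.2. Optimality for Every Pool

A particular pool may be easier than the worst pool with the same redundancy. Asymptotically, SBS\* adapts to this. Let $\mathcal O(p)$ be the set of optimal trees for a distribution $p$. Let $Z_p$ be a centered Gaussian vector with covariance $\mathrm{diag}(p)-pp^\top$, and define
$$W(p)=\mathbb E\max_{T\in\mathcal O(p)}\langle Z_p,N_T\rangle,\qquad W=\sup_pW(p).$$

**Theorem 4.** *For every fixed pool and Dirichlet prior,*
$$\frac W3\le\liminf_{n\to\infty}\ \inf_{\text{learners}}\ \sup_{\pi^*}\frac{\mathbf{Reg}(n)}{\sqrt n}\le\limsup_{n\to\infty}\ \sup_{\pi^*}\frac{\mathbf{Reg}^*(n)}{\sqrt n}\le2W.$$

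*Proof.* There are finitely many trees. So $L$ is Lipschitz, and every $p$ has a neighborhood in which $\mathcal O(p')\subseteq\mathcal O(p)$. In that neighborhood,
$$L(p')=L(p)+\min_{T\in\mathcal O(p)}\langle p'-p,N_T\rangle.\tag{3}$$

For the upper bound, it suffices to show that $\limsup_t\sqrt t\,\sup_{\pi^*}\mathbb E\Delta_t\le W$. By compactness, we may consider a subsequence of true distributions $p_t\to p$. Fix $T_t'\in\mathcal O(p_t)$. Since $T_t$ is optimal for $\pi_t^*$,
$$\Delta_t\le\langle p_t-\pi_t^*,N_{T_t}\rangle-\langle p_t-\pi_t^*,N_{T_t'}\rangle.$$
The last term has mean $O(1/t)$. The vectors $\sqrt t\,(p_t-\pi_t^*)$ are bounded in $L^2$ and converge in law to $Z_p$ by Lindeberg's theorem. Also, $T_t\in\mathcal O(p)$ with probability tending to one. Hence $\limsup\sqrt t\,\mathbb E\Delta_t\le W(p)$.

For the lower bound, fix $p$. Draw a list of $n$ independent items from $p$, and let $\pi^*$ be its empirical distribution. Each target is the entry at a uniformly random position of the list. Before episode $t$, reveal to the learner the positions and entries used so far. Reveal further entries, in order of position, until exactly $t$ are known.

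The conditional mean of $\pi^*$ is then $p+S_t/n$, where $S_t$ is a sum of $t$ independent centered indicator vectors of draws from $p$. So the average regret in episode $t$ is at least
$$\mathbb EL(p+S_t/n)-\mathbb EL(p+S_n/n).$$
By (3), the central limit theorem and boundedness in $L^2$, for each $x\in[0,1]$,
$$\sqrt n\,\big(L(p)-\mathbb EL(p+S_{\lfloor xn\rfloor}/n)\big)\to\sqrt x\,W(p).$$
The left side is bounded uniformly in $x$ and $n$. By dominated convergence, the sum of the per-episode bounds, divided by $\sqrt n$, tends to $W(p)\int_0^1(1-\sqrt x)\,dx=W(p)/3$. Take the supremum over $p$. □

## 7. Conclusions and Discussion

We determined the minimax regret of repeated interactive search in terms of the redundancies of the pool and the preferences, and showed that SBS\* attains it without modification. Rare items and deep trees are not obstacles in themselves. A pool that supports searches of length close to the entropy is also inexpensive to learn with.

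Three questions remain. We do not know whether the logarithm in the lower-order term of Theorem 1 is needed. We proved that the first term of (2) is optimal, but not that its specialization to $\Delta_{\min}$ is. Finally, it is open whether polynomial-time planners for general pools admit scaled regret bounds in terms of $R$ rather than $D$.

## Appendix: Proof of Lemma 5

Write $p_i=\pi^*(i)$, $u_i=n_t(i)+1$ and $m_i=n_t(i)+\alpha(i)$, so that $m_i\ge au_i$. Let $\|\cdot\|$ denote the $L^2$ norm of a random variable. Shifting the index in the binomial sum gives
$$\mathbb E\frac{p_i}{u_i}\le\frac1{t+1},\qquad\mathbb E\frac{p_i^2}{u_i^2}\le2\,\mathbb E\frac{p_i^2}{u_i(u_i+1)}\le\frac2{(t+1)^2}.$$
We have $\chi_t^2=(t+\alpha_0)\sum_ip_i^2/m_i-1$. For the uniform prior, the first inequality gives $\mathbb E\chi_t^2\le(M-1)/(t+1)$. For any prior and $t<\alpha_0$, the second gives
$$\|\chi_t^2\|\le\frac{2\alpha_0}a\sum_i\frac{\sqrt2\,p_i}{t+1}\le\frac{3K}{t+1}.$$

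Now let $t\ge\alpha_0$, so that $t\ge1$. For every real $\kappa$,
$$\sum_i\frac{(p_i-\kappa\pi_t^*(i))^2}{\pi_t^*(i)}=\chi_t^2+(1-\kappa)^2.$$
Take $\kappa=(t+\alpha_0)/t$ and put $B_i=(tp_i-u_i)^2/u_i$. Then
$$\chi_t^2\le\frac{t+\alpha_0}{t^2}\sum_i\frac{(tp_i-m_i)^2}{m_i}\le\frac4{t+1}\sum_i\Big(\frac{2B_i}a+2\alpha(i)+\frac2a\Big),\tag{4}$$
where we used $(u_i-m_i)^2/m_i\le(1-\alpha(i))^2/\alpha(i)\le\alpha(i)+1/a$.

It remains to show that $\mathbb EB_i^2\le12$. The variable $B_i^2$ is a convex function of $n_t(i)$, and a binomial variable is dominated in the convex order by the Poisson variable with the same mean. So we may replace $u_i$ by $u$, where $u-1$ is Poisson with mean $\mu=tp_i$. If $\mu=0$ then $B_i=1$, so assume $\mu>0$.

We have $\mathbb E[1/u]=(1-e^{-\mu})/\mu$ and $\mathbb E[1/(u(u+1)\cdots(u+j-1))]\le\mu^{-j}$. For $u\ge1$,
$$\frac1{u^2}\le\frac1{u(u+1)}+\frac1{u(u+1)(u+2)}+\frac8{u(u+1)(u+2)(u+3)}.$$
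Expanding $(\mu-u)^4/u^2$ therefore gives
$$\mathbb EB_i^2\le(\mu^2+\mu+8)-4\mu^2(1-e^{-\mu})+6\mu^2-4\mu(\mu+1)+(\mu^2+3\mu+1)=9+4\mu^2e^{-\mu}<12.$$
By (4) and the triangle inequality, $\|\chi_t^2\|\le4(2\sqrt{12}+4)K/(t+1)\le44K/(t+1)$. □
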